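\documentclass{article}
\usepackage{latexsym,amssymb,amsmath}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\eF}[1]{\mathbb{F}_{#1}}
\newcommand{\eZ}[1]{\mathbb{Z}_{#1}}
\newcommand{\Sym}[1]{\mathrm{Sym}(#1)}
\newcommand{\Alt}[1]{\mathrm{Alt}(#1)}
\newcommand{\Sol}[1]{\mathrm{Sol}(#1)}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gc}{\mbox{\textsc{gc}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{example}{\par\vspace{1ex}\noindent\emph{Example.}}{\hspace{0.5em}$\Diamond$\par\vspace{1ex}}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hspace*{\fill}$\Diamond$\par\vspace{1ex}}

\title{Solving Nearly Linear Constraints in Permutation Groups: a Dichotomy under Non-Uniform ETH}
\author{Claude}
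\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group constraint problem asks whether a permutation group of degree $n$, given by generators, has an element that maps every point into a prescribed list. Boy de la Tour and Echenim determined its complexity for elementary Abelian $p$-groups and lists of bounded size. We consider an arbitrary variety of finite groups, and an arbitrary class of constraints closed under renaming the images. If the constraints contain only $o(n)$ disjoint obstructions to linearity, we solve the problem in randomized subexponential time. In every other case this is impossible, assuming a non-uniform Exponential Time Hypothesis (ETH). The main tool is a reduction from any permutation group to $2^{\varepsilon n}$ instances with orbits of bounded size. For the variety of all groups we also prove that the solutions of a constraint with at most $\nu$ disjoint obstructions form a union of $2^{O(\nu\log^{12}n)}$ cosets. Under the same hypothesis, the constraints in any such class that can be solved in polynomial time are therefore unions of $2^{n^{1/2+o(1)}}$ cosets, and the exponent $1/2$ is optimal.
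\end{abstract}
keywords: symmetries, permutation groups, constraints, subexponential time

\section{Introduction}\label{sec-intro}

A program that prunes its search with a group of symmetries must find members of this group with prescribed properties. Boy de la Tour and Echenim \cite{BE} isolated a basic form of this task, the problem \gc: given a permutation group $G$ on $n$ points and a list of allowed images for each point, decide whether some $g\in G$ respects all the lists. For elementary Abelian $p$-groups and lists of size at most $k$, they solved it by linear algebra when $k=p=2$, and proved it NP-complete for all other values with $k\geq 2$. They left open the identification of the feasible restrictions in general.

Other cases have been settled one at a time. The problem is NP-complete for automorphism groups of graphs \cite{Lubiw}, for lists that forbid fixed points \cite{CW}, and for lists that bound the displacement of each point \cite{BCW}. When the lists only ask that colours be preserved it is the string isomorphism problem, which Babai solved in quasipolynomial time \cite{Babai}. Klav\'{\i}k, Knop and Zeman \cite{KKZ} asked for which lists the problem can be solved efficiently. The closest general result concerns subgroups of powers of one \emph{fixed} finite group, where the tractable constraints are the cosets of near subgroups \cite{FV,Aschbacher,Feder}. It does not cover groups with unbounded orbits, nor classes that restrict the constraint as a whole.

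We give a classification that covers both, at the scale of subexponential time. The groups may range over any variety of finite groups, for instance the Abelian groups, the solvable groups or all groups. The constraints may range over any class closed under renaming the images. In Section \ref{sec-cstr} we define the \emph{obstructions} of a constraint, which are local failures of linearity. Our main result is Theorem \ref{thm-dich}:
\begin{quote}
\emph{Assuming non-uniform ETH, such a restriction of \gc\ can be solved in randomized subexponential time if and only if its constraints have only $o(n)$ disjoint obstructions.}
\end{quote}
The algorithm needs no hypothesis. For arbitrary groups and a constraint with at most $\nu$ disjoint obstructions, it runs in time $2^{O(n^{8/9}(\nu+1)^{1/9})}$.

The algorithm rests on a decomposition proved in Section \ref{sec-struct}. Every permutation group has a subgroup of index at most $2^{\varepsilon n}$ which is the direct product of a group with bounded orbits and of explicit subgroups of wreath products. The proof combines Luks' descent through blocks \cite{Luks}, an argument on pointwise stabilizers in the spirit of \cite{Babai}, and Bochert's classical commutator trick. A reduction to bounded orbits of a different kind is used to enumerate subgroups in \cite{RT}. In Section \ref{sec-solve} we solve the wreath factors as matching problems. Only bounded orbits then remain, much as only sparse formulas remain after the sparsification lemma of \cite{IPZ}. The lower bound is proved in Section \ref{sec-hard}.

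Section \ref{sec-cover} turns to faster algorithms for arbitrary groups. We show that fixing $O(\nu\log^{11}n)$ suitable images of any solution leaves a linear constraint. This is a statement of Erd\H{o}s--P\'osa type. Such statements are known for directed cycles \cite{RRST}, recently with polynomial bounds \cite{CILNS}. We need cycles through prescribed arcs, for which integral packing fails and a half-integral version holds \cite{KKKK}. Integral packing is recovered by moving to another solution. This yields a necessary condition for polynomial time, under non-uniform ETH, with an optimal exponent. We do not obtain a full classification for polynomial time, and we explain the difficulty in the conclusion.

\section{Definitions}\label{sec-def}

Throughout, $A$ is a set of $n\geq 2$ points, $[m]=\set{1,\ldots,m}$, and logarithms are in base 2. Permutations act on the right: $a^{gh}=(a^g)^h$. For $X\subseteq A$ we view $\Sym{X}$ as a subgroup of $\Sym{A}$. The pointwise stabilizer of $X$ in $G$ is $G_{(X)}$. If $X$ is $G$-invariant, $G|_X$ is the group induced on $X$. The derived subgroup of $T$ is $T'$. A \emph{coset} is a coset of some subgroup, and is represented by one element and generators of that subgroup. A \emph{variety} is a class of finite groups closed under subgroups, homomorphic images and finite direct products.

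Membership, orbits, maximal blocks, pointwise stabilizers and kernels of actions can be computed in polynomial time, and generating sets can be kept of size at most $n^2$. Coset representatives of a subgroup can be listed in time polynomial in $n$ and the index. See \cite{Seress} for these facts. The next lemma is also standard.

\begin{lemma}\label{lem-coset}
Given a coset $Kg\subseteq\Sym{A}$, a set $O\subseteq A$ and the list of elements of a coset $V\subseteq\Sym{O}$, the set $\set{x\in Kg : x|_O\in V}$ is empty or a coset, and can be computed in time polynomial in $n$ and $|V|$.
\end{lemma}
\begin{proof}
It is the intersection of $Kg$ with the coset $V\times\Sym{A\setminus O}$. Each $v\in V$ contributes at most one coset of $K_{(O)}$, which is found by fixing the images of the points of $O$ one after the other.
\end{proof}

By \emph{non-uniform ETH} we mean the following hypothesis: there is a $\delta>0$ such that, for all sufficiently large $m$, no circuit of size $2^{\delta m}$ decides the satisfiability of 3-CNF formulas on $m$ variables. A \emph{1-in-3 instance of size $m$} has at most $m$ variables and at most $m$ clauses of three variables each. It is satisfiable if exactly one variable can be made true in every clause. By the sparsification lemma \cite{IPZ} and the usual linear-size reduction \cite{Schaefer}, the hypothesis carries over to these instances, with another $\delta$.

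\section{Constraints and their obstructions}\label{sec-cstr}

A \emph{constraint} is a function $\C$ from $A$ to $2^A$. It is a \emph{$k$-constraint} if $|\C(a)|\leq k$ for all $a$. Its set of \emph{solutions} is
\[\Sol{\C}=\set{g\in\Sym{A} : a^g\in\C(a)\mbox{ for all }a\in A}.\]
For $h\in\Sym{A}$, the \emph{renaming} $\C^h$ is defined by $\C^h(a)=\C(a)^h$, so that $\Sol{\C^h}=\Sol{\C}h$. Solving $\C$ in a coset $Gh$ is thus the same as solving $\C^{h^{-1}}$ in $G$. \emph{All classes of constraints are assumed closed under isomorphism and renaming}, as is the class of $k$-constraints.

\begin{definition}
Let $\V$ be a variety and $\K$ a class of constraints. The problem $\gc(\V,\K)$ is to decide whether $G\cap\Sol{\C}\neq\emptyset$, given generators of a group $G\leq\Sym{A}$ and a constraint $\C$, with the promise that $G\in\V$ and $\C\in\K$. It is \emph{subexponential} if for every $\varepsilon>0$ it has a bounded-error randomized algorithm running in time $O(2^{\varepsilon n})$.
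\end{definition}

A constraint is \emph{reflexive} if the identity is a solution. The reflexive renamings of $\C$ are the $\C^{s^{-1}}$ for $s\in\Sol{\C}$.

\begin{definition}
Let $\C$ be reflexive. A \emph{$\V$-obstruction on $X\subseteq A$} is a group $T\leq\Sym{X}$ in $\V$ such that the image of $T\cap\Sol{\C}$ in $T/T'$ is not a subgroup.

For any constraint $\C$, let $\nu_\V(\C)$ be the largest number of $\V$-obstructions on pairwise disjoint sets in a reflexive renaming of $\C$, or $0$ if $\C$ has no solution. We write $\nu(\C)$ when $\V$ is the variety of all finite groups.
\end{definition}

\begin{example}
A cycle $c$ of length at least 3 is \emph{strict} if $\gen{c}\cap\Sol{\C}=\set{1,c}$. Then $\gen{c}$ is an obstruction; this happens for the lists $\set{a,a^c}$. Another obstruction is a regular group $\eF{2}^2$ of which exactly three elements are solutions; this needs lists of size 3. On the other hand, let $T$ be an elementary Abelian 2-group and $\C$ a reflexive 2-constraint. On each orbit $O$ the group $T|_O$ is regular, so at most two of its elements are allowed, and they form a subgroup. Hence $T$ is not an obstruction. These three facts account for the boundary found in \cite{BE}.
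\end{example}

When all groups are allowed, strict cycles suffice. For a reflexive $\C$, let $\Gamma(\C)$ be the digraph on $A$ with an arc $a\to b$ whenever $b\in\C(a)$ and $b\neq a$. This arc is \emph{one-way} if $b\not\to a$. A set $X$ is \emph{linear} if every strong component of the subdigraph induced on $X$ is complete. In that case $\Sym{X}\cap\Sol{\C}$ is a group, namely the product of the symmetric groups of these components. Hence a linear set carries no obstruction.

\begin{lemma}\label{lem-strict}
If a reflexive constraint has $t$ disjoint non-linear sets, then one of its reflexive renamings has $t$ disjoint strict cycles.
\end{lemma}
\begin{proof}
In each set take a strong component that is not complete. Suppose first that it has a one-way arc $a\to b$. Let $b=v_1\to\cdots\to v_\ell=a$ be a shortest path in the component. Then $\ell\geq3$ and $v_1\not\to v_j$ for $3\leq j\leq\ell$, so the cycle $(v_1\ \cdots\ v_\ell)$ is strict.

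Otherwise the component is a connected undirected graph, and it has an induced path $a,b,c$. The solutions in $\Sym{\set{a,b,c}}$ are $1$, $(a\ b)$ and $(b\ c)$. Renaming by $(a\ b)$ turns them into $(a\ b)$, $1$ and a 3-cycle, which is therefore strict. This renaming keeps the constraint reflexive and does not affect the arcs inside the other sets.
\end{proof}

Thus $\nu(\C)$ can equally be defined with non-linear sets or with strict cycles. In particular $\nu(\C)=0$ iff $\Sol{\C}$ is empty or a coset, and we then call $\C$ \emph{linear}.

\begin{example}
Consider the bipartite graph that joins each point to its allowed images. A non-linear set $X$ yields a cycle of length at most $2|X|$ in this graph. Hence $\nu(\C)=o(n)$ whenever the girth tends to infinity. This includes 3-regular graphs, for which $\C$ has exponentially many solutions.
\end{example}

\section{From arbitrary groups to small orbits}\label{sec-struct}

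We shrink the large orbits of $G$ by passing to subgroups of small index. This is only prevented by large alternating groups acting on small blocks, and these will be split off as direct factors of the following form. For $D\leq\Sym{\Delta}$, let $R(D,m)$ be the group of permutations of $\Delta\times[m]$ given by
\[(a,i)\mapsto(a^{\delta_i},i^\pi),\qquad\mbox{where }\pi\in\Alt{m},\ \ \delta_1,\ldots,\delta_m\in D,\ \ \delta_1\cdots\delta_m\in D'.\]

\subsection{Light and heavy orbits}

Let $L\geq L_0$ be an integer, where $L_0$ is a sufficiently large absolute constant. For each orbit $O$ of size at least $L$ we choose a system of maximal blocks, possibly singletons. It has $m_O\geq2$ blocks of size $b_O$, on which $G$ induces a primitive group. We call $O$ \emph{light} if this group has order at most $2^{|O|^{3/4}}$, and \emph{heavy} otherwise.

A primitive group of degree $m$ that does not contain $\Alt{m}$ has order less than $50m^{\sqrt m}$ \cite{Maroti}. For a heavy orbit the induced group therefore contains $\Alt{m_O}$. Also $m_O\log m_O>|O|^{3/4}$. Since $|O|\geq L_0$, this gives
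\begin{equation}\label{eq-heavy}
m_O>|O|^{2/3},\quad b_O<\sqrt{m_O},\quad (1+\log m_O)(1+\log b_O!)\leq|O|^{3/4}.
\end{equation}

\subsection{Splitting off an alternating group}

\begin{lemma}\label{lem-split}
Assume that $G$ has no light orbit and that the largest $m_O$ is some $m\geq L$. Then there are a non-empty union $U$ of heavy orbits, an identification $U=\Delta\times[m]$ and a group $D\leq\Sym{\Delta}$ such that $R=R(D,m)$ is a subgroup of $G$ and
\[|G:R\times G_{(U)}|\leq2^\sigma,\quad |D|^{1+\log m}\leq2^\sigma,\quad\mbox{where }\sigma=\sum_{O\subseteq U}|O|^{3/4}.\]
They can be computed in time $2^{O(\sigma)}n^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\varphi:G\to\Sym{m}$ be the action on the blocks of an orbit with $m$ blocks. The image of a normal subgroup of $G$ is trivial or contains $\Alt{m}$. Let $U$ be the union of the orbits $O$ such that $\varphi(G_{(O)})=1$. It contains the orbit that defines $\varphi$.

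\emph{Aligning the blocks.} Let $O\subseteq U$ be an orbit. Since $\varphi(G)$ is a quotient of $G|_O$, we have $|O|\geq m\geq L$, so $O$ is heavy. Let $\psi$ be the action on its blocks. The composition factors of $(\ker\psi)|_O$ have order at most $b_O!<m!/2$, hence $\varphi(\ker\psi)=1$. Thus $\varphi(G)$ is a quotient of $\psi(G)$. Since $m_O\leq m$, it follows that $m_O=m$ and that the quotient map is an isomorphism. As $m>6$, this isomorphism is induced by a bijection. We may therefore number the blocks of $O$ so that $\psi=\varphi$. Let $U_j$ be the union of the $j$-th blocks of all the orbits in $U$.

\emph{Elements of small support.} For $I\subseteq[m]$, let $G_I$ be the subgroup that fixes every point outside $\bigcup_{j\in I}U_j$. We claim that
\begin{equation}\label{eq-local}
\varphi(G_I)\geq\Alt{I}\quad\mbox{if }|I|\geq m/2.
\end{equation}
Let $S=\varphi^{-1}(\Alt{I})$. The points to be fixed are partitioned into $S$-invariant sets $X$: the orbits outside $U$, and the blocks whose number is not in $I$. Each normal subgroup $S_{(X)}$ of $S$ maps onto $\Alt{I}$. For an orbit this follows from the definition of $U$. For a block it holds because $\Alt{I}$ is simple and $|S:S_{(X)}|\leq b_O!<|\Alt{I}|$. If two normal subgroups of $S$ map onto the perfect group $\Alt{I}$, then so does their commutator, and hence their intersection. This proves (\ref{eq-local}).

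Take $I$ and $J$ of size at least $m/2$ with $I\cap J=\set{1}$. By (\ref{eq-local}) there are $x\in G_I$ and $y\in G_J$ that both move the set $U_1$. Their supports meet exactly in $U_1$, so
\[t=x^{-1}y^{-1}xy=\prod_{a\in U_1}(a\ \ a^y\ \ a^x).\]
Renumber so that $\varphi(t)=(1\ 2\ 3)$. For $j\geq3$, let $t_j$ be the conjugate of $t$ by an element of $G_{\set{3,\ldots,m}}$ that maps $U_3$ to $U_j$. It has order 3, its support is $U_1\cup U_2\cup U_j$, and it agrees with $t$ on $U_1$. Put $\Delta=U_1$ and identify
\[(a,1)=a,\qquad(a,2)=a^t,\qquad(a,j)=a^{tt_j}\quad(j\geq3).\]
Then $t_j$ acts as $(1\ 2\ j)$ on the second coordinate and preserves the first. These 3-cycles generate $\Alt{m}$. Hence $G$ contains a copy of $\Alt{m}$ that acts only on the second coordinate and fixes every point outside $U$.

\emph{The group $D$.} An element $x\in\ker\varphi$ acts on $U$ as a tuple $(x_1,\ldots,x_m)$ of permutations of $\Delta$. For $i\neq j$, let $[\delta]_{ij}$ act as $\delta$ on $U_i$, as $\delta^{-1}$ on $U_j$, and trivially on the rest of $A$. Let $D$ be the set of all $\delta$ with $[\delta]_{ij}\in G$. By conjugation under $\Alt{m}$, it does not depend on $i$ and $j$. We claim that
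\begin{equation}\label{eq-diff}
x_i^{-1}x_j\in D\quad\mbox{for all }x\in\ker\varphi\mbox{ and }i\neq j.
\end{equation}
Let $\pi\in\Alt{m}$ be a 3-cycle with $j^\pi=i$. The element $z=x^{-1}\pi^{-1}x\pi$ of $\ker\varphi$ is supported on the three sets moved by $\pi$, and $z_i=x_i^{-1}x_j$. Let $\rho=(i\ k\ l)$, where $k$ and $l$ are fixed by $\pi$. Then $z(\rho^{-1}z\rho)^{-1}=[z_i]_{ik}$, which proves (\ref{eq-diff}).

For $\delta,\gamma\in D$, applying (\ref{eq-diff}) to coordinates 4 and 1 of $[\delta]_{12}[\gamma]_{13}$ shows that $\delta\gamma\in D$. So $D$ is a group. The commutator of $[\delta]_{12}$ and $[\gamma]_{13}$ acts as the commutator of $\delta$ and $\gamma$ on $U_1$, and trivially elsewhere. Hence $(D')^m\leq G$. Together with the $[\delta]_{ij}$ and $\Alt{m}$, this gives $R\leq G$.

\emph{The bounds.} Let $B=\prod_{O\subseteq U}\Sym{O\cap U_1}$. It contains $D$, and it contains $x_1$ for all $x\in\ker\varphi$. By (\ref{eq-diff}), the order of $G|_U$ is at most $m!\,|B|\,|D|^{m-1}$, while $|R|\geq\frac12m!\,|D|^{m-1}$. The index of $R\times G_{(U)}$ in $G$, which is that of $R$ in $G|_U$, is thus at most $2|B|$. Both bounds now follow from (\ref{eq-heavy}). The group $D$ is listed by one membership test per element of $B$, and all other steps are polynomial.
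\end{proof}

\subsection{The decomposition}

\begin{theorem}\label{thm-struct}
Given $G\leq\Sym{A}$ and $L\geq L_0$, one can compute in time $2^{O(nL^{-1/4})}n^{O(1)}$ a subgroup
\[H=G_0\times R(D_1,m_1)\times\cdots\times R(D_t,m_t)\]
of index at most $2^{7nL^{-1/4}}$. The factors act on the parts of a partition of $A$, the orbits of $G_0$ have size less than $L^{3/2}$, and $|D_i|^{1+\log m_i}\leq2^{nL^{-1/4}}$ for all $i$.
\end{theorem}
\begin{proof}
Repeat the following. If there is a light orbit $O$, replace $G$ by the kernel of its action on the blocks of $O$, and \emph{charge} $O$. Otherwise, if Lemma \ref{lem-split} applies, set $R$ aside, charge the orbits in $U$, and continue with $G_{(U)}$ on $A\setminus U$. When neither step applies, all orbits have size less than $L^{3/2}$ by (\ref{eq-heavy}), and the current group is $G_0$.

The logarithm of the index is at most the sum of $|O|^{3/4}$ over the charged orbits. Let each point of a charged orbit $O$ pay $|O|^{-1/4}$. The successive charged orbits that contain a given point have size at least $L$, and each is at most half as large as the previous one. So a point pays at most $L^{-1/4}\sum_{j\geq0}2^{-j/4}<7L^{-1/4}$. The same halving bounds the number of steps by a polynomial. Finally $\sigma\leq nL^{-1/4}$ in each use of Lemma \ref{lem-split}.
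\end{proof}

\section{Solving nearly linear constraints}\label{sec-solve}

\subsection{The alternating factors}

In $R(D,m)$ we need a perfect matching that is even and whose labels add up to zero. We use two known results. First, give the elements of an $N$-set independent uniform weights in $[2N]$. Then any fixed non-empty family of subsets has a unique lightest member with probability at least $1/2$ \cite{MVV}. Second, the permanent of an $m\times m$ matrix over $\eZ{4}[X]/(X^N)$ can be computed in time polynomial in $m$ and $N$ \cite{BH}. The idea of detecting parity by comparing the permanent with the determinant modulo 4 is taken from \cite{BHK}.

\begin{lemma}\label{lem-wreath}
Whether $R(D,m)$ contains a solution of an arbitrary constraint can be decided in randomized time polynomial in $|\Delta|$, $m$ and $|D|^{1+\log m}$, with no false positives.
\end{lemma}
\begin{proof}
Write $Q=D/D'$ as $\eZ{q_1}\oplus\cdots\oplus\eZ{q_r}$ with $r\leq\log|D|$. By running through $D$, compute for all $i,j\in[m]$ the set $E_{ij}\subseteq Q$ of classes of those $\delta$ for which $(a^\delta,j)$ is an allowed image of $(a,i)$ for every $a\in\Delta$. A \emph{selection} consists of a $\pi\in\Alt{m}$ and of elements $u_i\in E_{i,i^\pi}$ for $i\in[m]$. There is a solution iff some selection has $\sum_iu_i=0$.

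Encode $u=(z_1,\ldots,z_r)\in Q$, where $0\leq z_k<q_k$, by the integer $\lambda(u)$ with digits $z_k$ in the mixed radix $(mq_1,\ldots,mq_r)$. Adding $m$ codes produces no carry. Their sum is therefore less than $\Lambda=m^r|Q|\leq|D|^{1+\log m}$, and it determines the sum in $Q$. Choose random weights $w(i,j,u)\in[2m^2|Q|]$ and let
\[M_{ij}=\sum_{u\in E_{ij}}X^{\lambda(u)+\Lambda w(i,j,u)}.\]
Then $\mathrm{per}\,M+\det M$ is twice a sum with one monomial for each selection. The exponent of this monomial determines both $\sum_iu_i$ and the weight of the selection. Compute this polynomial modulo 4, and accept if an exponent that encodes the sum $0$ has a non-zero coefficient. This never happens if there is no solution. If there is one, it happens whenever the lightest selection of sum $0$ is unique.
\end{proof}

\subsection{The small orbits}

Take $H$ as in Theorem \ref{thm-struct}. For each coset $Hh$ in $G$ we must solve $\C^{h^{-1}}$ in $H$, and this can be done separately in each factor. We treat the factors $R(D_i,m_i)$ by Lemma \ref{lem-wreath}, with enough repetitions to make the error exponentially small. For each orbit $O$ of $G_0$ we list, as in \cite{BE}, the set
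\[V_O=\set{v\in G_0|_O : a^v\in\C^{h^{-1}}(a)\mbox{ for all }a\in O}.\]
The coset is discarded if a factor is rejected or some $V_O$ is empty. Otherwise it remains to decide whether $G_0$ meets $\prod_OV_O$. The following observation links this question to the obstructions of $\C$.
\begin{quote}
$(*)$ If the coset is not discarded, then every choice of elements $v_O\in V_O$ extends to a solution $s$ of $\C^{h^{-1}}$, not necessarily in $G$. In the reflexive renaming $\C^{h^{-1}s^{-1}}$, the solutions that lie in $G_0|_O$ form the set $V_Ov_O^{-1}$.
\end{quote}

\begin{theorem}\label{thm-all}
For arbitrary groups and constraints, \gc\ can be solved in randomized time $2^{O(n^{8/9}(\nu(\C)+1)^{1/9})}$.
\end{theorem}
\begin{proof}
Let $\nu=\nu(\C)$. If $V_O$ is not a coset, then $O$ is a non-linear set in the renaming given by $(*)$. By Lemma \ref{lem-strict} there are at most $\nu$ such orbits. Try every choice of one element of $V_O$ on each of them, and impose all the resulting cosets on $G_0$ in turn by Lemma \ref{lem-coset}. Since $|V_O|\leq|O|!\leq2^{L^2}$, the total time is
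\[2^{O(nL^{-1/4}+(\nu+1)L^2)}n^{O(1)}.\]
The bound follows with $L=\max(L_0,\lceil(n/(\nu+1))^{4/9}\rceil)$. As $\nu$ is not known, we run all values $L_0\leq L\leq L_0+n$ in parallel and return the first answer.
\end{proof}

For a smaller variety, a set $V_O$ that is not a coset need not yield an obstruction. A non-empty subset $V$ of a group $S$ is a \emph{near coset} if, for all $v\in V$ and $T\leq S$, the image of $T\cap Vv^{-1}$ in $T/T'$ is a subgroup. These sets are the translates of the near subgroups of \cite{FV}. Singletons are near cosets. A near coset of $S$ remains one in any overgroup of $S$, because the map from $T\cap S$ to $T/T'$ factors through $(T\cap S)/(T\cap S)'$. We use the following theorem of Feder \cite{Feder}, which builds on \cite{FV,Aschbacher}:
\begin{quote}
For each fixed finite group $S$, one can decide in polynomial time whether a subgroup of $S^t$ given by generators meets a given product $V_1\times\cdots\times V_t$ of near cosets of $S$.
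\end{quote}

\begin{theorem}\label{thm-variety}
For every $\varepsilon>0$ there are a constant $c_\varepsilon$ and a randomized algorithm for \gc\ that runs in time $O(2^{\varepsilon n+c_\varepsilon\nu_\V(\C)})$, for every variety $\V$ that contains $G$.
\end{theorem}
\begin{proof}
Suppose that $V_O$ is not a near coset of $G_0|_O$, as witnessed by $v_O$ and $T$. The group $T$ is a section of $G$, so it belongs to $\V$. Choose these witnesses $v_O$ simultaneously in $(*)$. Each such $T$ is then a $\V$-obstruction on its orbit, so there are at most $\nu_\V(\C)$ such orbits. Try every way of replacing their sets $V_O$ by singletons, and apply Feder's theorem with $S=\Sym{\lfloor L^{3/2}\rfloor}$. For fixed $L$ this takes $2^{O(nL^{-1/4})+L^2\nu_\V(\C)}$ steps up to a polynomial factor, and the constant in the exponent is absolute. It suffices to take $L$ large enough in terms of $\varepsilon$.
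\end{proof}

\section{Hardness results}\label{sec-hard}

\subsection{Reducing from 1-in-3 instances}

Deciding whether a coset meets a power of a fixed non-empty set that is not a coset is NP-complete in Abelian groups \cite{FV}; see also \cite{Spelier}. We need a reduction of linear size, so we include a proof.

\begin{lemma}\label{lem-reduce}
Let $Q$ be a finite Abelian group, and let $W\subseteq Q$ contain $0$ without being a subgroup. There are a constant $r$ and a polynomial algorithm that maps each 1-in-3 instance of size $m$ to a set $K\subseteq Q^{rm}$, empty or a coset, such that $K$ meets $W^{rm}$ iff the instance is satisfiable.
\end{lemma}
\begin{proof}
Call a subset $S$ of a finite Abelian group $Q_1$ \emph{definable} if, for some $r$ and some coset $J\subseteq Q^r\times Q_1$,
\[S=\set{z : (w,z)\in J\mbox{ for some }w\in W^r}.\]
The set $W$ is definable. Intersections of definable sets, and their images and preimages under affine maps, are definable when they are non-empty. We show that one of the sets
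\[\eF{2}^2\setminus\set{(1,1)}\qquad\mbox{or}\qquad\set{0,1}\subseteq\eZ{\ell}\ \ (\ell\geq3)\]
is definable.

Suppose first that $2y-x\in W$ for all $x,y\in W$. Then $-x$ and $x+2y$ also lie in $W$, so $W$ is a union of cosets of $2\gen{W}$. Its image in $\gen{W}/2\gen{W}$ is not a subgroup, hence contains some $x$ and $y$ but not $x+y$. The preimage under $(a,b)\mapsto ax+by$ is the first set.

Otherwise take $x,y\in W$ with $2y-x\notin W$. The preimage of $W$ under $t\mapsto x+t(y-x)$ is a definable proper subset $S$ of some $\eZ{\ell}$ that contains $0$ and $1$. Choose such a pair with $\ell$ minimal, and then $|S|$ minimal. Clearly $\ell\geq3$. For $x,y\in S$, the preimage of $S$ under $t\mapsto x+t(y-x)$ contains $0$ and $1$, hence contains $S$ by minimality. That is,
\[(1-t)x+ty\in S\quad\mbox{for all }x,y,t\in S.\]
In particular $S$ is closed under products and under $t\mapsto1-t$. Suppose that $t\in S\setminus\set{0,1}$. If $1-t$ is a unit, the maps $x\mapsto(1-t)x$ and $x\mapsto(1-t)x+t$ both permute $S$, so $S+t=S$. The image of $S$ in $\eZ{\ell}/(t)$ is then proper, against the minimality of $\ell$. So $1-t$ is not a unit, and by symmetry neither is $t$. Thus $t$ is neither nilpotent nor a unit, and some power $e\in S$ of $t$ is an idempotent other than $0$ and $1$. Closure under $(1-e)x+ey$ means that $S$ is the product of its images in $\eZ{\ell}/(e)$ and $\eZ{\ell}/(1-e)$. One of these is proper, again a contradiction. Hence $S=\set{0,1}$.

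Now write the equation $z_i+z_j+z_k=1$ for each clause $\set{i,j,k}$. Over $\eZ{\ell}$, require each variable to lie in $\set{0,1}$. Over $\eF{2}$, require $(z_i,z_j)\neq(1,1)$ for each clause. In both cases the instance becomes a linear system with at most $m$ conditions of membership in a definable set. Replace each condition by its coset $J$, with $r$ fresh variables in $Q$. Let $K$ be the projection of the solutions of this system onto the fresh variables, padded with zeros.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm-dich}
Let $\V$ be a variety and $\K$ a class of constraints closed under isomorphism and renaming.
\begin{enumerate}
\item If $\nu_\V(\C)=o(n)$ for $\C\in\K$, then $\gc(\V,\K)$ is subexponential.
\item Otherwise it is not subexponential, assuming non-uniform ETH.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Theorem \ref{thm-variety}. In the second case there are a $\gamma>0$ and arbitrarily large reflexive $\C\in\K$ with at least $\gamma n$ disjoint $\V$-obstructions. At least half of these lie on sets of size at most $2/\gamma$. Associate to an obstruction $T$ the pair $(Q,W)$, where $Q=T/T'$ and $W$ is the image of $T\cap\Sol{\C}$. The small obstructions give finitely many pairs up to isomorphism. Hence, for a fixed pair $(Q,W)$, a fixed $\gamma'>0$ and infinitely many $n$, some reflexive $\C\in\K$ on $n$ points has disjoint obstructions $T_1,\ldots,T_\mu$ of this type, with $\mu\geq\gamma'n$.

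The group $P=T_1\times\cdots\times T_\mu$ lies in $\V$. Since the supports are disjoint, the natural map $\theta:P\to Q^\mu$ sends $P\cap\Sol{\C}$ onto $W^\mu$. Given a 1-in-3 instance of size $m=\lfloor\mu/r\rfloor$, compute $K$ by Lemma \ref{lem-reduce} and pad it with zeros to length $\mu$. Reject if $K$ is empty. Otherwise $\theta^{-1}(K)$ is a coset $Gh$ with $G\leq P$, and the instance is satisfiable iff $G$ contains a solution of $\C^{h^{-1}}$. This is an instance of $\gc(\V,\K)$ with $n=O(m)$, computed in polynomial time from $\C$ and the $T_i$.

These data can be built into a circuit, as can the random bits of an amplified algorithm. If $\gc(\V,\K)$ were subexponential, then for every $\delta>0$ we would obtain circuits of size $2^{\delta m}$ for infinitely many $m$.
\end{proof}

Non-uniformity is only needed because members of $\K$ may be rare or hard to construct. Call $\K$ \emph{hereditary} if, for all reflexive $\C\in\K$ and all $X\subseteq A$, it contains the constraint $a\mapsto\C(a)\cap X$ on $X$. This is what remains of $\C$ once the points outside $X$ have been fixed.

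\begin{corollary}
If $\K$ is hereditary, then in the second case of Theorem \ref{thm-dich} there is a polynomial-time reduction from 1-in-3 instances of size $m$ to $\gc(\V,\K)$ with $n=O(m)$. The problem is then NP-hard, and the usual randomized ETH suffices for the dichotomy.
\end{corollary}
\begin{proof}
There are reflexive constraints in $\K$ with arbitrarily many disjoint obstructions of bounded size. Order their sets, and number the points within each set. By Ramsey's theorem, arbitrarily many of these sets carry the same digraph and the same group, and have the same arcs between any earlier set and any later one. There are finitely many such patterns, so one of them occurs with every number $\mu$ of sets. The constraint formed by $\mu$ sets in this pattern belongs to $\K$, and it can be constructed in polynomial time. We use it in the previous proof.
\end{proof}

\section{Constraints as unions of cosets}\label{sec-cover}

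In this section all groups are allowed. We show that $\nu(\C)$ determines, up to a polylogarithmic factor in the exponent, how many cosets are needed to describe $\Sol{\C}$.

\subsection{Fixing a few images}

We use the following consequence of \cite{ENSS} and linear programming duality.
\begin{quote}
$(**)$ In a digraph on at most $n$ vertices, consider the directed cycles that use an arc from a given set. If $\tau$ vertices are needed to meet them all, then they can be given non-negative weights of total $\Omega(\tau/\log^2n)$ so that the cycles through any vertex weigh at most $1$.
\end{quote}

\begin{lemma}\label{lem-hit}
For every reflexive $\C$ there is a set $X$ of $O(\nu(\C)\log^{11}n)$ points such that $A\setminus X$ is linear.
\end{lemma}
\begin{proof}
Let $\tau$ be the least number of vertices that meet all directed cycles of $\Gamma(\C)$ that use a one-way arc. Remove these vertices. Remove also a maximal family of disjoint non-linear triples, of which there are at most $\nu(\C)$. Each remaining strong component is an undirected graph with no induced path on three vertices, so it is complete. It therefore suffices to prove that $\nu(\C)=\Omega(\tau/\log^{11}n)$, and we assume $\tau\geq1$.

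\emph{Cycles with private arcs.} Take weights as in $(**)$, of total $\tau^*\geq1$, and sample $\lceil\tau^*\rceil$ cycles independently in proportion to these weights. Each vertex lies on at most 2 samples in expectation. By Chernoff's bound we may assume that it lies on at most $c=O(\log n)$ of them. Choose a one-way arc on each sample. Two samples \emph{conflict} if one passes through an end of the chosen arc of the other. The conflict graph has average degree at most $4c$. So there are
\[k\geq\tau^*/(4c+1)=\Omega(\tau/\log^3n)\]
cycles $Z_1,\ldots,Z_k$ with one-way arcs $a_i\to b_i$, such that $Z_i$ is the only one through $a_i$ or $b_i$.

Form a bipartite graph with a \emph{row} $a$ and a \emph{column} $\bar a$ for each $a\in A$. Its edges are all the $a\bar a$, and the $a\bar b$ for the arcs $a\to b$ of the $Z_i$. Its perfect matchings are solutions of $\C$. Call the edges $e_i=a_i\bar b_i$ \emph{marked}. Both ends of $e_i$ have degree 2, so a cycle through $e_i$ contains the row $b_i$ and the column $\bar a_i$. Recall that $a_i\notin\C(b_i)$.

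\emph{Subgraphs in which every cycle is marked.} Let $d=3c+2\geq5$. For $y\in\set{2,3}^k$, let $P(y)$ be the polytope of non-negative edge valuations $x$ that sum to $d$ at each vertex and have $x(e_i)=y_i$ for all $i$. It is non-empty: put $y_i$ units on each arc of $Z_i$, for all $i$, and complete with the edges $a\bar a$. It is integral since the graph is bipartite. Give the edges distinct powers of 2 as costs, so that no cycle has alternating cost zero.

The unmarked edges in the support of a cheapest point of $P(y)$ form a forest, since otherwise the cost could be decreased along a cycle. Applied to the average of two cheapest points, this shows that the cheapest point $x(y)$ is unique. It is therefore integral. Let $F(y)$ be its support. Every cycle of $F(y)$ contains a marked edge.

Suppose that $y$ and $y'$ differ only in coordinate $i$. Then $x(y')-x(y)$ is a sum of cycles with alternating values $\pm1$, whose signs agree with those of this difference. Exactly one of them uses a marked edge. Any other could be added to $x(y)$ within $P(y)$, and subtracted from $x(y')$ within $P(y')$, and one of the two costs would decrease. So there is no other, and
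\begin{equation}\label{eq-close}
|x(y')(e)-x(y)(e)|\leq1\quad\mbox{for every edge }e.
\end{equation}

\emph{One of these subgraphs has a large cycle space.} Every component of $F(y)$ is a single edge of value $d$ or has minimum degree at least 2. Walk along $e_i$ from $a_i$, and continue through vertices of degree 2 until meeting a vertex of larger degree or closing a cycle. Say that $i$ is \emph{tied} in $y$ if this walk traverses another marked edge, and in that case stop at the first such edge.

The index $i$ cannot be tied in both $y$ and $y'$ as above. Indeed, the values along the walk in $F(y)$ alternate between $y_i$ and $d-y_i$, which are at least 2. By (\ref{eq-close}) this walk also lies in $F(y')$. If $i$ is tied in $y'$, the inner vertices of the walk in $F(y')$ have degree 2, so the two walks coincide and end with the same edge $e_j$, $j\neq i$. Then $y_i\neq y'_i$ forces $y_j\neq y'_j$, which is false. By averaging, there is a $y$ in which at least $k/2$ indices are not tied. Fix it, and let $x=x(y)$ and $F=F(y)$.

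Let $r$ be the dimension of the cycle space of $F$. Let $Y$ consist of the vertices of degree at least 3, and of one vertex from each component that is a cycle. A component other than a single edge contributes $1+\frac12\sum_v(\deg v-2)$ to $r$, hence $\sum_{v\in Y}\deg v\leq6r$. The walk of an index that is not tied either runs around a component with only one marked edge, or enters a vertex of degree at least 3. Two such walks cannot enter the same vertex by the same edge, for one would then contain the marked edge of the other. Therefore
\[r\geq k/12\qquad\mbox{and}\qquad|Y|\leq3r.\]

\emph{Many perfect matchings.} Each of the $2^r$ subgraphs of $F$ with even degrees splits into edge-disjoint even cycles. Add $+1$ and $-1$ alternately to $x$ along these cycles. This gives $2^r$ non-negative integer valuations, distinct modulo 2, that sum to $d$ at each vertex. By K\H{o}nig's theorem each is a sum of $d$ perfect matchings. So $F$ has at least $2^{r/d}$ perfect matchings.

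\emph{Disjoint non-linear sets.} For a perfect matching $M$ of $F$, consider the digraph on the rows with an arc $a\to b$ when $a\neq b$ and $a$ is adjacent in $F$ to the partner of $b$. Its directed cycles are the $M$-alternating cycles. If $t$ rows meet all of them, then $M$ is determined by its edges at these rows, and at most $(n^2+1)^t$ matchings are so determined. Hence some $M$ requires at least $r/(d\log(n^2+1))=\Omega(r/\log^2n)$ rows. By $(**)$ its alternating cycles have weights of total $\omega=\Omega(r/\log^4n)$, with weight at most 1 through each vertex.

The cycles with more than $2|Y|/\omega$ vertices in $Y$ weigh at most $\omega/2$ altogether. Among the others, pick disjoint cycles greedily. Cycles of $F$ that intersect share a vertex of $Y$, so each pick rules out a weight of at most $2|Y|/\omega$. We obtain at least
\[\omega^2/(4|Y|)=\Omega(r/\log^8n)=\Omega(\tau/\log^{11}n)\]
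disjoint alternating cycles. Let $s$ be the solution given by $M$. The rows of each of these cycles form a strongly connected set in $\Gamma(\C^{s^{-1}})$. The cycle contains some $e_i$, and there is no arc from $b_i$ to the partner of $\bar a_i$, which is another of its rows. So these sets are non-linear, and Lemma \ref{lem-strict} concludes the proof.
\end{proof}

For a constraint with a solution, let $N(\C)$ be the least number of cosets whose union is $\Sol{\C}$.

\begin{theorem}\label{thm-cover}
Every constraint $\C$ that has a solution satisfies
\[2^{\nu(\C)}\leq N(\C)\leq2^{O(\nu(\C)\log^{12}n)}.\]
Given a bound $\nu\geq\nu(\C)$, the problem \gc\ can be solved for arbitrary groups in deterministic time $2^{(\nu+1)(\log n)^{O(1)}}$.
\end{theorem}
\begin{proof}
Renaming does not change $N(\C)$, so assume that $\C$ is reflexive and has $\nu(\C)$ disjoint strict cycles. Their products give $2^{\nu(\C)}$ solutions. A coset that contains two of them, $g\neq g'$, also contains $g'g^{-1}g'$. This element acts as $c^2$ or $c^{-1}$ on the support of one of the cycles $c$, so it is not a solution. This proves the lower bound.

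Let $s\in\Sol{\C}$, and apply Lemma \ref{lem-hit} to $\C^{s^{-1}}$. The solutions that agree with $s$ on $X$ form a coset of a product of symmetric groups. There are at most $(n^2+1)^t$ partial maps on at most $t=O(\nu(\C)\log^{11}n)$ points, which proves the upper bound.

The algorithm enumerates these partial maps. It extends each of them, when possible, to a solution by bipartite matching, and keeps it if the remaining points form a linear set. Whether $G$ meets the resulting coset is an instance of string isomorphism, which is solved in time $2^{(\log n)^{O(1)}}$ \cite{Babai}.
\end{proof}

\subsection{A threshold for polynomial time}

\begin{theorem}\label{thm-sqrt}
Assume non-uniform ETH. If the constraints of a class $\K$ can be solved in quasipolynomial time in Abelian groups, then $\log N(\C)\leq\sqrt n\,(\log n)^{O(1)}$ for all $\C\in\K$ that have a solution.

Unconditionally, there is an infinite class with $\log N(\C)=\Omega(\sqrt{n/\log n})$ that can be solved in polynomial time in all groups.
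\end{theorem}
\begin{proof}
Let $\nu=\nu(\C)\geq1$, and take a reflexive renaming with $\nu$ disjoint strict cycles. At least half of them have length at most $2n/\nu$, so $\mu\geq\nu^2/(4n)$ of them have the same length $\ell$. They generate a group $\eZ{\ell}^\mu$ in which the solutions form the set $\set{0,1}^\mu$. The equations $z_i+z_j+z_k=1$ then reduce 1-in-3 instances of size $\mu$ to renamings of $\C$ in Abelian groups, by circuits of size polynomial in $n$. Under the hypothesis, a quasipolynomial algorithm forces $\mu\leq(\log n)^{O(1)}$. Theorem \ref{thm-cover} gives the first claim.

For the second claim, let $c$ be a product of disjoint cycles whose lengths are the first $\rho$ odd primes, on $n=O(\rho^2\log\rho)$ points. Consider the renamings of the constraint $\C(a)=\set{a,a^c}$. Here $\log N(\C)\geq\nu(\C)\geq\rho$. From any solution of such a constraint we recover the cycles, up to their orientations. It then remains to solve $\C$ in a coset $Gh$. All solutions lie in $\gen{c}$, which is the direct product of the groups generated by the cycles. We compute $Gh\cap\gen{c}$ by one application of Lemma \ref{lem-coset} per cycle. The lengths are distinct primes, so a coset in $\gen{c}$ is the product of its projections on the cycles. Each projection is tested separately.
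\end{proof}

\section{Conclusion and perspectives}\label{sec-concl}

For every variety of groups and every class of constraints closed under renaming, the number of disjoint obstructions decides whether \gc\ is subexponential, assuming non-uniform ETH. Lemma \ref{lem-reduce} traces every exponential case back to one of two sets: two consecutive elements of a cyclic group of order at least 3, or three elements of $\eF{2}^2$. These correspond to the two hard cases found in \cite{BE}.

The classification for polynomial time remains open. For arbitrary groups, a polylogarithmic $\nu$ gives quasipolynomial time, and $\nu\geq n^{1/2+\varepsilon}$ rules it out under non-uniform ETH. Between these bounds $\nu$ cannot decide the matter. Strict cycles of a common length encode 1-in-3 instances, whereas the same number of cycles of distinct prime lengths can be harmless. A finer classification must therefore take the arithmetic of the lengths into account. It would also be useful to derandomize Lemma \ref{lem-wreath}, which is the only randomized step of our algorithms.

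\end{document}
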